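\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Reformulations of Robust Quadratic Constraints\\ with Matrix Inequalities of Dimension-Free Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marandi, Ben-Tal, den Hertog, and Melenberg reformulate robust quadratic and conic quadratic constraints in $n$ variables using a support function and a linear matrix inequality (LMI) of order $n+1$. We show that the order needed is governed by the relative Frobenius radius $R$ of the uncertainty set. For every convex compact uncertainty set with positive semi-definite scenarios, their LMI can be replaced, without loss of exactness, by explicit LMIs of order at most $\lceil R^2\rceil+2$. If one more row and column is allowed, then $O(n^2(1+R)\log^2(2+R))$ LMIs suffice. If the scenarios have relative eigenvalues at least $\gamma>0$, then $n^2\exp(R^2/(4\gamma)+O(1+R))$ three-dimensional second-order cones suffice. We also prove lower bounds that hold for arbitrary extended formulations: the first order is optimal up to one unit, and neither the factor $n^2$ nor the constant $1/4$ can be improved. We apply the results to a portfolio problem and to inner approximations of hard quadratic constraints.
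\end{abstract}

\section{Introduction}

The coefficients of a quadratic model are usually estimated from data. Robust Optimization protects a decision $y\in\R^n$ against the estimation errors by imposing the constraint for all scenarios in an uncertainty set. We study the robust counterparts (RCs)
\begin{subequations}\label{rc}
\begin{align}
y^TA(\Delta)y+b(\Delta)^Ty+c&\le0,\qquad\forall\Delta\in\Z,\label{rca}\\
\sqrt{y^TA(\Delta)y}+b(\Delta)^Ty+c&\le0,\qquad\forall\Delta\in\Z.\label{rcb}
\end{align}
\end{subequations}
Throughout, $\Z$ is a nonempty convex compact set of matrices, $A(\Delta)$ and $b(\Delta)$ are affine in $\Delta$, and $A(\Delta)$ is positive semi-definite (PSD) on $\Z$. We take $A(\Delta)$ to be symmetric, since only its symmetric part matters. Set
\[
h(W,y)=\max_{\Delta\in\Z}\left\{\tr(A(\Delta)W)+b(\Delta)^Ty+c\right\}.
\]
This function is given by the support function $\delta^*_\Z$ of $\Z$. For instance, if $A(\Delta)=\bar A+\Delta$ and $b(\Delta)=\bar b+\Delta a$, then $h(W,y)=\tr(\bar AW)+\bar b^Ty+c+\delta^*_\Z(W+ya^T)$.

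For such data, and assuming a Slater point at which $A(\Delta)$ is positive definite, the authors of \cite[Theorem 1]{MBHM} prove that \eqref{rca} holds if and only if there is a $W$ with
\begin{equation}\label{old}
h(W,y)\le0,\qquad\begin{bmatrix}W&y\\y^T&1\end{bmatrix}\succeq0.
\end{equation}
They give a similar system for \eqref{rcb}. Their result extends the approach of \cite{BHV} to matrix-valued uncertainty. It always produces a linear matrix inequality (LMI) of order $n+1$, even if $h$ is linear or conic quadratic representable. The RC thus leaves the problem class of the nominal constraint.

Exact reformulations without this LMI are known for sets with special structure. The authors of \cite{GI} obtain conic quadratic ones for lists of scenarios, for combinations of given PSD matrices, and for factorized sets. By \cite{Sch25}, every compact convex semialgebraic set with Nash-smooth boundary of strictly positive curvature is conic quadratic representable. That theorem gives no size bound, and the feasible sets of \eqref{rc} may have corners. Imposing a PSD condition only on small subspaces is a familiar way to \emph{approximate} a semi-definite problem \cite{AM,BDMS}, whose limits are studied in \cite{SP}. We are not aware of an earlier result that determines when this is exact for \eqref{rc} with general $\Z$, or how many subspaces are needed.

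Our results are stated in terms of the Frobenius radius $R$ of the scenario matrices relative to a reference matrix (Definition \ref{def:radius}). One can always take $R\le\sqrt n$, and in the applications below $R$ does not grow with $n$. We make three contributions.

First, we keep the inequality $h(W,y)\le0$ and replace the LMI in \eqref{old} by any of the following families, and likewise for \eqref{rcb}. Each reformulation is exact, and no Slater point is required.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Extra assumption&Order of the LMIs&Number of LMIs&Construction\\\hline
none&$k+1$, $k=\min\{n,\lceil R^2\rceil+1\}$&$\binom nk$&explicit\\
none&$\lceil R^2\rceil+3$&$O(n^2(1+R)\log^2(2+R))$&random\\
margin $\gamma>0$&$2$&$n^2e^{R^2/(4\gamma)+O(1+R)}$&random\\
$R<1$&$2$&$O_R(n^2\log 2n)$&explicit\\\hline
\end{tabular}
\end{center}
The first row with $R=\sqrt n$ is the theorem of \cite{MBHM}. The last two rows are systems of second-order cone constraints.

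Second, we show that these bounds are close to the best possible among all formulations, whatever additional variables they use. The order in the first row is optimal up to one unit. Already for ellipsoidal uncertainty, LMIs of order $R^2/400$ are needed in exponential number, the constant $1/4$ in the third row is sharp, and the factor $n^2$ is necessary.

Third, we bound $R$ in the applications of \cite{MBHM}. In particular, their inner approximation of hard quadratic constraints with box uncertainty needs only LMIs of order four, for all data and all dimensions.

Section \ref{sec:pre} fixes the notation and recalls the tools we use. Section \ref{sec:cov} decomposes PSD matrices into pieces supported on fixed small subspaces. Section \ref{sec:main} contains the main theorem, Section \ref{sec:low} the lower bounds, and Section \ref{sec:app} the applications. The longer proofs of lemmas are in Appendix \ref{sec:proofs}.

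\section{Preliminaries}\label{sec:pre}

We write $S_n$ and $S_n^+$ for the symmetric and the PSD matrices of order $n$, and $e_i$ for the $i$th unit vector. The Euclidean, Frobenius, and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{2,2}$. A Gaussian matrix has independent standard normal entries. The numbers $k$ and $N$ are positive integers. For $R\ge0$ and $\gamma\in(0,1]$, let
\[
\M(R)=\{M\in S_n^+:\ \|M-I\|_F\le R\},\qquad\M(R,\gamma)=\{M\in\M(R):\ M\succeq\gamma I\}.
\]

\begin{definition}\label{def:radius}
Let $L\in\R^{n\times n}$ be nonsingular. The uncertainty in \eqref{rc} has radius at most $R$ relative to $L$ if $L^{-1}A(\Delta)L^{-T}\in\M(R)$ for all $\Delta\in\Z$. It has margin $\gamma$ if these matrices lie in $\M(R,\gamma)$.
\end{definition}

A natural choice is $LL^T=\bar A$. A large multiple of $I$ always gives radius at most $\sqrt n$. If all scenarios are positive definite, then by compactness there is a positive margin.

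\begin{definition}
Matrices $V_1,\dots,V_N\in\R^{n\times k}$ form a $(k,N)$-cover of $\mathcal A\subseteq S_n^+$ if every $A\in\mathcal A$ equals $\sum_jV_jP_jV_j^T$ for some $P_1,\dots,P_N\in S_k^+$.
\end{definition}

\begin{definition}
A $(k,N)$-formulation of a set $\mathcal Y\subseteq\R^n$ is a system in $y$ and additional variables whose solution set projects onto $\mathcal Y$, and which consists of $N$ LMIs of order at most $k+1$ and finitely many linear constraints.
\end{definition}

An LMI of order two is a three-dimensional second-order cone constraint, and a second-order cone of dimension $p\ge3$ splits into $p-2$ of these. So $k=1$ corresponds to conic quadratic formulations.

\begin{lemma}\label{lem:dual}
The matrices $V_1,\dots,V_N$ cover $\mathcal A$ if and only if the following holds: whenever $X\in S_n$ satisfies $\tr(AX)<0$ for some $A\in\mathcal A$, some $V_j^TXV_j$ is not PSD.
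\end{lemma}

\begin{proof}
The cone $V_jS_k^+V_j^T$ consists of the PSD matrices whose range lies in that of $V_j$, so it is closed. The sum of these cones is closed, because the trace of a sum bounds each summand. Its dual cone is $\{X:\ V_j^TXV_j\succeq0\ \forall j\}$. Now apply the separation theorem.
\end{proof}

We use the following known results on sampling and on Gaussian vectors.

\begin{lemma}\label{lem:net}
Consider a family of subsets of a Euclidean space, indexed by $X\in\R^d$. Suppose that membership is given by a Boolean formula in $s$ polynomial inequalities of degree at most $D$ in the point and $X$.
\begin{enumerate}[(i)]
\item \cite{GJ} The VC dimension of the family is at most $v=2d\log_2(8eDs)$.
\item \cite{BEHW} Let $p,\delta\in(0,1)$ and $N\ge\max\{\frac4p\log_2\frac2\delta,\frac{8v}p\log_2\frac{13}p\}$. With probability at least $1-\delta$, a sample of $N$ independent points from a distribution meets every member of the family that has probability greater than $p$.
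\end{enumerate}
\end{lemma}

\begin{lemma}[see \cite{BLM,Ver}]\label{lem:gauss}\leavevmode
\begin{enumerate}[(i)]
\item (Sudakov--Fernique) If centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X_t\le\E\sup Y_t$.
\item (Gordon) For $p\ge t$, the smallest singular value of a $p\times t$ Gaussian matrix has expectation at least $\sqrt p-\sqrt t$.
\item (Concentration) If $g$ is standard Gaussian in $\R^t$, then $\E\|g\|_2\ge\sqrt{t-1}$. If $f_1,\dots,f_N$ are $\theta$-Lipschitz, then $\E\max_jf_j(g)\le\max_j\E f_j(g)+\theta\sqrt{2\ln N}$.
\end{enumerate}
\end{lemma}

\section{Covers of matrix-valued uncertainty sets}\label{sec:cov}

The next lemma gives four covers. They depend only on $n$, $R$, and $\gamma$, so one cover serves all uncertainty sets with these parameters.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C$ such that the following statements hold.
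\begin{enumerate}[(a)]
\item Let $k=\min\{n,\lceil R^2\rceil+1\}$. The $\binom nk$ matrices formed by $k$ columns of $I$ cover $\M(R)$.
\item Let $k=\lceil R^2\rceil+2$ and $N\ge Cn^2\sqrt k\,(\ln k)^2$. With probability at least $1-2^{-n^2}$, $N$ independent $n\times k$ Gaussian matrices cover $\M(R)$.
\item Let $K=R^2/(4\gamma)+8R$ and $N\ge Cn^2(1+K)e^K$. With probability at least $1-2^{-n^2}$, $N$ independent Gaussian vectors cover $\M(R,\gamma)$.
\item Let $0<R<1$, $q=\sqrt R$, and $\ell_0=\lceil\log_{1/q}(\sqrt n/(1-q))\rceil$. The vectors $e_i$ and $e_i\pm q^\ell e_j$, with $i<j$ and integers $|\ell|\le\ell_0$, cover $\M(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices \ref{app:a}--\ref{app:d}.
\end{proof}

Part (a) says that a PSD matrix within Frobenius distance $\sqrt{k-1}$ of $I$ has factor width at most $k$ in the sense of \cite{BCPT}. Frobenius-norm conditions of this kind are known for $k=2$ \cite{JMPP} and $k=n-1$ \cite{JRS}; we have not found the general case in the literature. The passage to elementary symmetric polynomials in its proof comes from \cite{BDSS,JMPP}. Part (d) discretizes the scaled diagonal dominance of \cite{BCPT}.

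Gaussian compressions are used in \cite{NSW} to test whether one matrix is PSD or far from PSD in the Frobenius sense. Part (b) has to detect arbitrarily small violations, including those at singular scenarios. Its proof uses a second-moment estimate that stays finite for $k>R^2+1$.

\section{Reformulation of robust quadratic constraints with small matrix inequalities}\label{sec:main}

We now state the main theorem. Let $\Pi$ be the orthogonal projector onto the sum of the ranges of the matrices $A(\Delta)$, $\Delta\in\Z$. Under the assumptions of \cite{MBHM}, $\Pi=I$.

\begin{theorem}\label{th:main}
Let the uncertainty in \eqref{rc} have radius at most $R$ relative to $L$. Let $G_1,\dots,G_N\in\R^{n\times k}$ be any of the covers in Lemma \ref{lem:cover}, where for cover (c) we also assume margin $\gamma$. Set $V_j=\Pi LG_j$. Then:
\begin{enumerate}[(I)]
\item $y$ satisfies \eqref{rca} if and only if there is a $W\in S_n$ with
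\begin{equation}\label{newa}
h(W,y)\le0,\qquad\begin{bmatrix}V_j^TWV_j&V_j^Ty\\y^TV_j&1\end{bmatrix}\succeq0,\quad j=1,\dots,N.
\end{equation}
\item $y$ satisfies \eqref{rcb} if and only if there are $W\in S_n$ and $\eta\in\R$ with
\begin{equation}\label{newb}
h(W,y)+\frac\eta4\le0,\qquad\begin{bmatrix}V_j^TWV_j&V_j^Ty\\y^TV_j&\eta\end{bmatrix}\succeq0,\quad j=1,\dots,N.
\end{equation}
\end{enumerate}
The order $k+1$ and the number $N$ of these LMIs can be taken as in the table in the Introduction.
\end{theorem}

\begin{proof}
Since $A(\Delta)=\Pi A(\Delta)\Pi$, every scenario has the form $A(\Delta)=\sum_jV_jP_jV_j^T$ with $P_j\succeq0$. If the LMIs in \eqref{newb} hold with $\eta>0$, then $V_j^T(W-yy^T/\eta)V_j\succeq0$ by the Schur complement. Taking inner products with $P_j$ and summing gives
\begin{equation}\label{key}
\tr(A(\Delta)W)\ge y^TA(\Delta)y/\eta,\qquad\forall\Delta\in\Z.
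\end{equation}

(I) If \eqref{newa} holds, then \eqref{key} with $\eta=1$ gives \eqref{rca}. Conversely, take $W=yy^T$.

(II) Let \eqref{newb} hold, so that $\eta\ge0$. If $\eta>0$, then \eqref{rcb} follows from \eqref{key} and $q/\eta+\eta/4\ge\sqrt q$. If $\eta=0$, then $V_j^Ty=0$ and $V_j^TWV_j\succeq0$ for all $j$. Hence $y^TA(\Delta)y=0\le\tr(A(\Delta)W)$, and \eqref{rcb} follows again.

Conversely, let $y$ satisfy \eqref{rcb}, and consider the convex compact set
\[
\mathcal T=\{(q,l)=(y^TA(\Delta)y,\ b(\Delta)^Ty+c):\ \Delta\in\Z\}.
\]
If $q=0$ on $\mathcal T$, then $A(\Delta)y=0$ for all $\Delta\in\Z$. Thus $\Pi y=0$, and $W=0$, $\eta=0$ solve \eqref{newb}. Otherwise, let $(q^*,l^*)$ maximize $\sqrt q+l$ on $\mathcal T$. We have $q^*>0$, because $\mathcal T$ is convex and the square root has infinite slope at zero. With $\eta=2\sqrt{q^*}$, the first-order optimality condition gives
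\[
\frac q\eta+l+\frac\eta4\le\frac{q^*}\eta+l^*+\frac\eta4=\sqrt{q^*}+l^*\le0,\qquad\forall(q,l)\in\mathcal T.
\]
So $\eta$ and $W=yy^T/\eta$ solve \eqref{newb}.
\end{proof}

In particular, if all scenarios are positive definite and $h$ is conic quadratic representable, then so are both RCs. For fixed $R$ and $\gamma$, only $O(n^2)$ cones are added to the representation of $h$.

\begin{remark}
Theorem \ref{th:main} concerns the type, order, and number of the cones. It allows, for instance, the use of mixed-integer conic quadratic solvers. We do not claim that an interior-point method solves \eqref{newa} faster than \eqref{old}.
\end{remark}

\subsection*{An illustrative example}

\begin{example}
Let $A(\Delta)=\bar A+\Delta$ with $\bar A=LL^T\succ0$. Let $\Z$ be a polytope contained in the budget set
\[
\Big\{\Delta\in S_n:\ \max_{i,j}|\Delta_{ij}|\le\rho,\ \sum_{i,j}|\Delta_{ij}|\le\Gamma\rho\Big\}.
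\]
Then $h$ is linear representable, although $\Z$ may have exponentially many vertices. Since $\|\Delta\|_F^2\le\Gamma\rho^2$, the radius is at most $R=\rho\sqrt\Gamma/\lambda_{\min}(\bar A)$. If $R<1$, then \eqref{rca} is equivalent to the existence of $W\in S_n$ with $h(W,y)\le0$ and $(v^Ty)^2\le v^TWv$ for the vectors $v=Le_i$ and $v=L(e_i\pm q^\ell e_j)$ of Lemma \ref{lem:cover}(d).
\end{example}

\section{Lower bounds for arbitrary reformulations}\label{sec:low}

In this section we consider the sets
\[
\mathcal Y(\Z)=\{y\in\R^n:\ y^T(I+\Delta)y\le1,\ \forall\Delta\in\Z\},
\]
which are feasible sets of both \eqref{rca} and \eqref{rcb}. We first construct uncertainty sets for which every formulation yields a cover.

Let $\B\subset S_m$ be convex and compact, with $0\in\B$ and $I+\B\subseteq S_m^+$. Let $\mathcal L$ be its linear span, with the trace inner product. Choose $\tau>0$ with $\tau\|B\|_F<1$ on $\B$. For $n=m+\dim\mathcal L+1$, identify $\R^n$ isometrically with $\R^m\times\mathcal L\times\R$. Let $\Delta(B)\in S_n$ be the matrix of the quadratic form
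\[
(x,z,s)\mapsto x^TBx-2\tau s\tr(Bz),
\]
and set $\Z_\B=\{\Delta(B):B\in\B\}$. The eigenvalues of $\Delta(B)$ are those of $B$, the numbers $\pm\tau\|B\|_F$, and zeros. Therefore $I+\Delta(B)\succeq0$ and
\begin{equation}\label{norms}
\|\Delta(B)\|_F^2=(1+2\tau^2)\|B\|_F^2,\qquad\|\Delta(B)\|_{2,2}=\max\{\|B\|_{2,2},\tau\|B\|_F\}.
\end{equation}
If $\B$ is a Frobenius ball in $\mathcal L$, then $\Z_\B$ is an ellipsoid (in a subspace of $S_n$).

\begin{lemma}\label{lem:ridge}
If $\mathcal Y(\Z_\B)$ has a $(k,N)$-formulation, then $I+\B$ has a $(k,kN)$-cover.
\end{lemma}

\begin{proof}
See Appendix \ref{app:ridge}.
\end{proof}

The proof combines the slack factorization of \cite{GPT} with an expansion at a generic point, an idea used in \cite{Sch18} for another purpose. Part (I) of the next theorem is in the spirit of the lower bounds for PSD cones in \cite{Ave,Faw}. Part (II) applies a Gaussian-width argument like that of \cite{SP} in a random subspace of the kind studied in \cite{ASW}.

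\begin{theorem}\label{th:low}
In each of the following statements, $0\in\Z\subset S_n$, and $I+\Delta\succeq0$ and $\|\Delta\|_F\le R$ on $\Z$.
\begin{enumerate}[(I)]
\item For every $R>1$ there is a convex compact $\Z$ such that every formulation of $\mathcal Y(\Z)$ contains an LMI of order at least $\lceil R^2\rceil+1$.
\item For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every $R\ge1$ there is an ellipsoid $\Z$, with $n\le C_\epsilon R^2$ and $\|\Delta\|_{2,2}\le\epsilon$ on $\Z$, such that every $(k,N)$-formulation of $\mathcal Y(\Z)$ satisfies
\begin{equation}\label{lower}
\sqrt{\ln(kN)}\ge(1-\epsilon)\frac R2-4\sqrt k.
\end{equation}
\item For every $R>0$ and odd $n\ge3$ there is an ellipsoid $\Z$ such that every $(k,N)$-formulation of $\mathcal Y(\Z)$ satisfies $N\ge(n^2-1)/(4k^2(k+3))$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all parts we take $\Z=\Z_\B$ and apply Lemma \ref{lem:ridge}.

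(I) Let $m=\lceil R^2\rceil$ and $\B=\{B\in S_m:\ I+B\succeq0,\ \|B\|_F^2\le m-1\}$. As $m-1<R^2$, \eqref{norms} gives $\|\Delta\|_F\le R$ for small $\tau$. The set $I+\B$ contains $uu^T$ for every unit vector $u\in\R^m$. So in any cover, each such $u$ lies in the range of some $V_j$. Finitely many proper subspaces do not exhaust $\R^m$, and hence $k\ge m$.

(II) Let $q\ge2$ be an integer to be chosen, and put $d=\lceil q^2R^2\rceil$, $t=qd$, and $m=2d$. Take independent $d\times d$ Gaussian matrices $G_1,\dots,G_t$, and let $G(\zeta)=\sum_i\zeta_iG_i$. Let $\alpha$ be the maximum of $\|G(\zeta)\|_{2,2}$ and $\beta$ the minimum of $\|G(\zeta)\|_F$ over unit vectors $\zeta$.

For $a,b,c\in[-1,1]$ we have $1-abc\le(1-a)+(1-b)+(1-c)$. So Lemma \ref{lem:gauss}(i) compares the process $u^TG(\zeta)v$, indexed by unit vectors, with $g_1^Tu+g_2^Tv+g_3^T\zeta$, where $g_1,g_2,g_3$ are independent Gaussian vectors. This gives $\E\alpha\le2\sqrt d+\sqrt t$. Lemma \ref{lem:gauss}(ii) gives $\E\beta\ge d-\sqrt t>0$. Since $\beta>0$ almost surely, we can fix a realization with $\beta>0$ and $\alpha/\beta\le(2\sqrt d+\sqrt t)/(d-\sqrt t)$. Then
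\[
\mathcal L=\left\{\begin{bmatrix}0&G(\zeta)\\G(\zeta)^T&0\end{bmatrix}:\ \zeta\in\R^t\right\}\subset S_m
\]
has dimension $t$, and every $B\in\mathcal L$ satisfies
\[
\tr B=0,\qquad\|B\|_{2,2}\le\theta\|B\|_F,\qquad\text{where }\theta=\frac{2\sqrt d+\sqrt t}{\sqrt2\,(d-\sqrt t)}.
\]
Let $\tau=1/(qR)$, and let $\B$ be the ball of radius $R'=R/\sqrt{1+2\tau^2}$ in $\mathcal L$.

Consider a $(k,kN)$-cover of $I+\B$, discarding zero matrices. For $g\in\mathcal L$, let $f_j(g)$ be the maximum of $|v^Tgv|$ over unit vectors $v$ in the range of $V_j$. For $g\ne0$, the matrix $I+R'g/\|g\|_F$ is a nonnegative combination of such matrices $vv^T$. The weights sum to its trace, which is $m$. Taking the inner product with $g$ yields
\begin{equation}\label{width}
R'\|g\|_F\le m\max_jf_j(g).
\end{equation}

Now let $g$ be standard Gaussian in $\mathcal L$. Each $f_j$ is $\theta$-Lipschitz, and $v^Tgv$ is centered normal with variance at most $\theta^2$ for every unit $v$. The unit sphere in the range of $V_j$ has a $\frac14$-net of at most $9^k$ points, and $f_j$ is at most twice the maximum over this net. Hence $\E f_j\le2\theta\sqrt{2\ln(2\cdot9^k)}\le5\theta\sqrt k$. By \eqref{width} and Lemma \ref{lem:gauss}(iii),
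\[
R'\sqrt{t-1}\le m\theta\left(5\sqrt k+\sqrt{2\ln(kN)}\right).
\]
It follows that $\sqrt{\ln(kN)}\ge\omega R'/2-4\sqrt k$, where
\[
\omega=\frac{\sqrt{t-1}}{\sqrt t+2\sqrt d}\left(1-\frac{\sqrt t}d\right)\ge\frac{\sqrt{q-1}}{\sqrt q+2}\left(1-\frac1{\sqrt q}\right).
\]
Moreover, $R'\ge R/\sqrt{1+2/q^2}$, $\tau R=1/q$, and $\theta R\le(2+\sqrt q)/(q-\sqrt q)$. Thus a large $q$, depending only on $\epsilon$, gives \eqref{lower} and, by \eqref{norms}, $\|\Delta\|_{2,2}\le\epsilon$. Finally, $n=(q+2)d+1\le C_\epsilon R^2$.

(III) Write $n=2m+1$. For given $k$ and $N$, consider the tuples $(B_1,\dots,B_m)\in(S_m)^m$ of the form
\[
B_i=\sum_{j=1}^{kN}V_jP_{ij}V_j^T,\qquad V_j\in\R^{m\times k},\quad P_{ij}\in S_k.
\]
They form the image of a polynomial map with $kN\cdot mk(k+3)/2$ parameters. This image has measure zero if $Nk^2(k+3)<m(m+1)$. Choose a linearly independent tuple outside all these images. Let $\tau=1$, and let $\B$ be the ball of radius $\min\{R,1\}/2$ in its span. Each $B_i$ is a multiple of a difference of two elements of $I+\B$. So a $(k,kN)$-cover puts the tuple in the above form, which forces $Nk^2(k+3)\ge m(m+1)=(n^2-1)/4$.
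\end{proof}

\begin{remark}
In part (I), the set $\Z$ itself is described by LMIs of order at most $\lceil R^2\rceil$. In parts (II) and (III), $h(W,y)\le0$ is one second-order cone constraint of dimension at most $n$. So the lower bounds are not caused by the description of $\Z$.

With $\epsilon=1/5$, \eqref{lower} gives $kN\ge e^{R^2/25}$ whenever $k\le R^2/400$. In contrast, polynomially many LMIs suffice for $k=\lceil R^2\rceil+2$. For the instances in part (II), let $N^*$ be the least number of cones in a formulation with $k=1$. As $R\to\infty$, Theorems \ref{th:main} and \ref{th:low} give
\[
(1-\epsilon)^2\frac{R^2}4-O(R)\le\ln N^*\le\frac1{1-\epsilon}\cdot\frac{R^2}4+O_\epsilon(R).
\]
Hence the constant $1/4$ is sharp.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Mean-variance constraints with a data-driven uncertainty set}

In \cite[Section 6]{MBHM}, the constraint $y^T\Sigma y+\mu^Ty+c\le0$ is imposed for all $(\mu,\Sigma)$ with $\Sigma\succeq0$ in a confidence ellipsoid
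\[
\{(\hat\mu,\hat\Sigma)+\mathcal P\nu:\ \|\nu\|_2\le\rho\}.
\]
Here $\mathcal P\mathcal P^*$ is the estimated asymptotic covariance of the sample mean and covariance matrix, and $\mathcal P^*$ is the adjoint of $\mathcal P$. With $T$ observations and a nonsingular estimate, $\rho^2=\chi^2_{d,1-\alpha}/T$ for $d=(n^2+3n)/2$. Let $\hat\Sigma=LL^T\succ0$. The exact RC derived there consists of
\begin{equation}\label{port}
\hat\mu^Ty+\tr(\hat\Sigma W)+\rho\|\mathcal P^*(y,W)\|_2+c\le0
\end{equation}
and the LMI in \eqref{old}. Define
\[
\kappa=\max\{\|\mathcal P^*(0,L^{-T}UL^{-1})\|_2^2:\ U\in S_n,\ \|U\|_F=1\}.
\]
This is the largest estimated variance of a normalized quadratic form in the whitened returns, and it is computed as an eigenvalue. By the Cauchy--Schwarz inequality, the radius is at most $R=\rho\sqrt\kappa$.

The large LMI can now be replaced by those in \eqref{newa}, keeping \eqref{port} unchanged. Indeed, the old system implies the new one, and by \eqref{key} the new one implies the robust constraint. In particular, the condition $\Sigma\succeq0$ does not bring a large LMI back.

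For bounded $\kappa$ and fixed $\alpha$, the radius is bounded once $T$ is of order $n^2$. That many observations are needed anyway for the empirical estimate of $\mathcal P\mathcal P^*$ to be nonsingular. If the fourth moments are taken from a normal model, then $\kappa=2$. In that case, the values $n=30$ and $\rho=0.8723$ used in \cite{MBHM} give $R^2<2$, so LMIs of order $4$ replace the one of order $31$. If $\kappa\rho^2<1$, then the RC is an explicit conic quadratic system.

\subsection{Constraints that are convex in the uncertain parameters}

Let $\bar A\in\R^{m\times n}$ have full column rank, let $0\in\Z\subset\R^{m\times n}$, and let $\Omega>0$ bound $\|\Delta\|_{2,2}$ on $\Z$. Constraints with the matrix $(\bar A+\Delta)^T(\bar A+\Delta)$ are in general intractable. Their inner approximations in \cite[Theorem 2]{MBHM} are the reformulations of \eqref{rc} with
\[
A(\Delta)=H+\bar A^T\Delta+\Delta^T\bar A,\qquad H=\bar A^T\bar A+\Omega^2I.
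\]

\begin{proposition}
Let $F=\max_{\Delta\in\Z}\|\Delta\|_F$. This uncertainty has radius at most $\sqrt2F/\Omega$ relative to $H^{1/2}$. If $F<\Omega$, then it has margin $1-F/\Omega$.
\end{proposition}

\begin{proof}
We have $2|y^T\bar A^T\Delta y|\le2\|\Delta\|_{2,2}\|\bar Ay\|_2\|y\|_2\le(\|\Delta\|_{2,2}/\Omega)\,y^THy$. This proves $A(\Delta)\succeq0$ and the claim on the margin. Let $\bar Av_i=s_iu_i$ be a singular value decomposition, and put $D_{ij}=u_i^T\Delta v_j$, so that $\sum_{i,j}D_{ij}^2\le F^2$. In the basis $v_1,\dots,v_n$, the squared $(i,j)$ entry of $H^{-1/2}A(\Delta)H^{-1/2}-I$ is
\[
\frac{(s_iD_{ij}+s_jD_{ji})^2}{(s_i^2+\Omega^2)(s_j^2+\Omega^2)}\le\frac{(s_i^2+s_j^2)(D_{ij}^2+D_{ji}^2)}{(s_i^2+\Omega^2)(s_j^2+\Omega^2)}\le\frac{D_{ij}^2+D_{ji}^2}{\Omega^2}.
\]
Summing over $i$ and $j$ gives the bound on the radius.
\end{proof}

For the box $|\Delta_{ij}|\le\rho$, the value used in \cite{MBHM} is $\Omega=\rho\sqrt{mn}=F$. Thus we may take $R^2=2$ for all $m$, $n$, $\rho$, and $\bar A$. The same inner approximation is therefore described by explicit LMIs of order at most four, or by $O(n^2)$ LMIs of order five. If $\Omega$ is enlarged by any fixed factor greater than one, then $O(n^2)$ three-dimensional second-order cones suffice.

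\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:cover}(a)}\label{app:a}

Let $\sigma_j$ be the $j$th elementary symmetric polynomial, with $\sigma_0=1$. Let $\lambda^{(i)}$ be the vector $\lambda$ with its $i$th entry deleted, so that
\begin{equation}\label{rec}
\sigma_j(\lambda)=\sigma_j(\lambda^{(i)})+\lambda_i\sigma_{j-1}(\lambda^{(i)}).
\end{equation}
Call $\lambda$ \emph{$k$-positive} if $\sigma_1(\lambda),\dots,\sigma_k(\lambda)>0$.

We recall the standard fact that $\nu=\lambda^{(i)}$ is then $(k-1)$-positive. Otherwise, take the least $j\le k-1$ with $\sigma_j(\nu)\le0$. By \eqref{rec}, $\lambda_i>-\sigma_j(\nu)/\sigma_{j-1}(\nu)\ge0$. Hence $\sigma_{j+1}(\nu)>-\lambda_i\sigma_j(\nu)\ge\sigma_j(\nu)^2/\sigma_{j-1}(\nu)$. This contradicts Newton's inequality $\sigma_{j-1}\sigma_{j+1}\le\sigma_j^2$.

\medskip\noindent\textbf{Claim.} If $\lambda$ is $k$-positive, then there is a vector $\mu\le\lambda$ with $\sum_i\mu_i\ge\sqrt{k-1}\,\|\mu\|_2$.
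\medskip

For $k\le2$, take $\mu=\lambda$ and use $\sigma_1^2-2\sigma_2=\|\lambda\|_2^2$. Let $k\ge3$, assume the claim for $k-1$, and put $t=\sigma_1(\lambda)/(k-1)>0$.

First, suppose that $\lambda_i\le t$ for all $i$. The identities
\[
\sum_i\lambda_i\sigma_{k-2}(\lambda^{(i)})=(k-1)\sigma_{k-1}(\lambda),\qquad\sum_i\lambda_i^2\sigma_{k-2}(\lambda^{(i)})=\sigma_1(\lambda)\sigma_{k-1}(\lambda)-k\sigma_k(\lambda)
\]
give $\sum_i\lambda_i(t-\lambda_i)\sigma_{k-2}(\lambda^{(i)})=k\sigma_k(\lambda)$. Using \eqref{rec} with $j=k-2$, we obtain
\[
\sigma_{k-2}(\lambda)\sum_i\lambda_i(t-\lambda_i)=k\sigma_k(\lambda)+\sum_i\lambda_i^2(t-\lambda_i)\sigma_{k-3}(\lambda^{(i)})>0.
\]
So $\sigma_1(\lambda)^2>(k-1)\|\lambda\|_2^2$, and $\mu=\lambda$ works.

Next, suppose that some entry, say $\lambda_1$, exceeds $t$. By induction there is a vector $\mu'\le\lambda^{(1)}$ whose entries have sum $s\ge\sqrt{k-2}\,\|\mu'\|_2$. Put $\mu_1=s/(k-2)\ge0$ and $\mu=(\mu_1,\mu')$. Then
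\[
\mu_1\le\frac{\sigma_1(\lambda)-\lambda_1}{k-2}<t<\lambda_1,\qquad\sum_i\mu_i=(k-1)\mu_1,\qquad\|\mu\|_2^2\le(k-1)\mu_1^2.
\]
This proves the claim.

Part (a) is trivial for $k=n$, so let $k<n$, in which case $R^2\le k-1$. By Lemma \ref{lem:dual}, we must show that $\tr(MX)\ge0$ if $M\in\M(R)$ and all principal submatrices of $X$ of order $k$ are PSD. Adding $\epsilon I$ to $X$ and letting $\epsilon\downarrow0$, we may assume that these submatrices are positive definite. The vector $\lambda$ of eigenvalues of $X$ is then $k$-positive, because $\sigma_j(\lambda)$ is the sum of the principal minors of order $j$.

Let $a_1,\dots,a_n$ be the diagonal entries of $M$ in an orthonormal eigenbasis of $X$. Then $a_i\ge0$ and $\sum_i(a_i-1)^2\le k-1$. With $\mu$ from the claim,
\[
\tr(MX)=\sum_ia_i\lambda_i\ge\sum_ia_i\mu_i\ge\sum_i\mu_i-\sqrt{k-1}\,\|\mu\|_2\ge0.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:cover}(b) and (c)}\label{app:bc}

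For $X\in S_n$, let $\mathcal D_X=\{G\in\R^{n\times k}:\ G^TXG\not\succeq0\}$. Membership is decided by the signs of the $k$ nonleading coefficients of the characteristic polynomial of $G^TXG$. These have degree at most $3k$ in $(G,X)$. So Lemma \ref{lem:net} applies with $v=n(n+1)\log_2(24ek^2)$.

Suppose that $\tr(MX)<0$ for some $M$ in the set to be covered. We will show that a Gaussian matrix $G$ satisfies
\begin{equation}\label{prob}
\Pr(G\in\mathcal D_X)>p,\qquad\text{where }p=\frac1{3600\sqrt{2k}}\text{ in (b)},\quad p=\frac{e^{-K}}{120}\text{ in (c)}.
\end{equation}
Both parts then follow from Lemma \ref{lem:net}(ii) with $\delta=2^{-n^2}$ and Lemma \ref{lem:dual}.

By rotation invariance, we may assume $X=\operatorname{diag}(\lambda)$. Moving $M$ slightly towards $I$, we may assume $M\succ0$. Put $\beta_i=M_{ii}-1$. Then
\[
\beta_i>-1,\qquad\sum_i\beta_i^2\le R^2,\qquad\sum_i(1+\beta_i)\lambda_i<0,
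\]
and in (c) also $1+\beta_i\ge\gamma$.

\medskip\noindent\textbf{A fourth-moment bound.} This step is standard; see \cite{HLNZ}. Let $\xi$ have independent entries with $\E\xi_i^2=1+\beta_i$. Suppose that each $\xi_i^2$ is distributed as a positive multiple of $(g+\sqrt{w_i})^2$, with $g$ standard normal and $w_i\ge0$. We show that
\begin{equation}\label{sixty}
\Pr(\xi^TX\xi<0)\ge\frac1{60}.
\end{equation}
The second and fourth cumulants of $(g+\sqrt w)^2$ are $\kappa_2=2(1+2w)$ and $\kappa_4=48(1+4w)\le12\kappa_2^2$. Cumulants are additive, so $Y=\xi^TX\xi-\E\xi^TX\xi$ satisfies $\E Y^4\le15(\E Y^2)^2$. Also, $\E Y^2>0$ because $X\ne0$. The H\"older and Cauchy--Schwarz inequalities give
\[
\sqrt{\E Y^2/15}\le\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\le\E|Y|=2\E\max\{-Y,0\}\le2\sqrt{\E Y^2\,\Pr(Y<0)}.
\]
Since $\E\xi^TX\xi<0$, \eqref{sixty} follows.

\medskip\noindent\textbf{Part (b).} If $\beta_i\le0$, let $\xi_i\sim N(0,1+\beta_i)$. If $\beta_i>0$, let $\xi_i$ follow the equal mixture of $N(\sqrt{\beta_i},1)$ and $N(-\sqrt{\beta_i},1)$. Then \eqref{sixty} applies. In the two cases, the density of $\xi_i$ relative to $N(0,1)$ is, respectively,
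\[
f_i(x)=\frac1{\sqrt{1+\beta_i}}\exp\left(\frac{\beta_ix^2}{2(1+\beta_i)}\right),\qquad f_i(x)=e^{-\beta_i/2}\cosh(\sqrt{\beta_i}\,x).
\]
Let $g,g'$ be jointly normal standard variables with correlation $t\in(-1,1)$. Direct integration shows that $\E f_i(g)f_i(g')$ equals $(1-t^2\beta_i^2)^{-1/2}$ in the first case and $\cosh(t\beta_i)$ in the second. In both cases,
\begin{equation}\label{noise}
\E f_i(g)f_i(g')\le(1-t^2)^{-\beta_i^2/2}.
\end{equation}
The first case uses $(1-t^2)^{\beta_i^2}\le1-t^2\beta_i^2$ for $\beta_i^2\le1$. The second uses $\cosh x\le e^{x^2/2}$ and $e^{t^2}\le(1-t^2)^{-1}$.

Put $f(x)=\prod_if_i(x_i)$ and $\Phi(G)=\E_uf(Gu)$, where $u$ is uniform on the unit sphere of $\R^k$. For fixed $u$, the vector $Gu$ is standard Gaussian, and $(Gu)^TX(Gu)<0$ implies $G\in\mathcal D_X$. By \eqref{sixty},
\begin{equation}\label{first}
\E\left[\Phi(G)\,1_{\mathcal D_X}(G)\right]\ge\frac1{60}.
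\end{equation}

Let $u'$ be an independent copy of $u$. Given $u$ and $u'$, the pairs $((Gu)_i,(Gu')_i)$ are independent and have correlation $t=u^Tu'$. The density of $t$ is proportional to $(1-t^2)^{(k-3)/2}$. Since $k\ge R^2+2$, \eqref{noise} gives
\[
\E\Phi^2\le\frac{\int_{-1}^1(1-t^2)^{(k-3-R^2)/2}\,dt}{\int_{-1}^1(1-t^2)^{(k-3)/2}\,dt}\le\frac{\pi\,\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\le\sqrt{\frac{\pi(k-1)}2}<\sqrt{2k}.
\]
Here we used $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Applying the Cauchy--Schwarz inequality to \eqref{first} proves \eqref{prob}.

\medskip\noindent\textbf{Part (c).} Let $\xi_i=\sqrt{1+\beta_i}\,g_i$ with independent standard normal $g_i$. Let $f$ be the density of $\xi$ relative to $N(0,I)$. Then $\ln f(\xi)=\frac12\sum_i(\beta_ig_i^2-\ln(1+\beta_i))$. This variable has variance at most $R^2/2$ and mean
\[
\frac12\sum_i(\beta_i-\ln(1+\beta_i))=\frac12\sum_i\beta_i^2\int_0^1\frac{s\,ds}{1+s\beta_i}\le\frac{R^2}{4\gamma}.
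\]
By Chebyshev's inequality, $\Pr(f(\xi)>e^K)\le1/128$. Together with \eqref{sixty}, this gives
\[
\Pr(G^TXG<0)\ge e^{-K}\Pr\left(\xi^TX\xi<0,\ f(\xi)\le e^K\right)\ge e^{-K}\left(\frac1{60}-\frac1{128}\right)>\frac{e^{-K}}{120}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:cover}(d)}\label{app:d}

Let $I+B\in\M(R)$, and let $|B|$ be the entrywise absolute value of $B$. Its spectral norm is at most $\|B\|_F\le q^2$. With $\mathbf 1$ the all-ones vector, put $w=\sum_{\ell\ge0}(|B|/q)^\ell\mathbf 1$. Then $1\le w_i\le\sqrt n/(1-q)$ and $|B|w\le qw$.

Round each $w_i$ up to an integer power $d_i$ of $1/q$. Then $|B|d\le|B|w/q\le w\le d$, and each ratio $d_i/d_j$ equals $q^\ell$ with $|\ell|\le\ell_0$. Let $v_{ij}=e_i+\operatorname{sgn}(B_{ij})(d_i/d_j)e_j$. The matrix
\[
I+B-\sum_{i<j}|B_{ij}|\frac{d_j}{d_i}v_{ij}v_{ij}^T
\]
is diagonal. Its entries are $1+B_{ii}-\sum_{j\ne i}|B_{ij}|d_j/d_i\ge1-(|B|d)_i/d_i\ge0$, so it is a nonnegative combination of the matrices $e_ie_i^T$.\qed

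\subsection{Proof of Lemma \ref{lem:ridge}}\label{app:ridge}

We may assume $k<m$, since otherwise one matrix is a cover. Write $A_B=I+\Delta(B)$ and $\mathcal Y=\mathcal Y(\Z_\B)$. Let $\mathcal S=\{(y,u):\ M_j(y,u)\succeq0\ \forall j\}$ be the solution set of the formulation, with the linear constraints written as additional blocks of order one.

\medskip\noindent\textbf{Points where all scenarios are active.} Let $\pi$ be the orthogonal projection of $S_m$ onto $\mathcal L$. For $x\in\R^m$, define
\[
p(x)=\left(x,\ \frac{\pi(xx^T)}{2\tau},\ 1\right),\qquad y(x)=\frac{p(x)}{\|p(x)\|_2}.
\]
We have $p(x)^T\Delta(B)p(x)=0$. Hence $y(x)^TA_By(x)=1$ for all $B\in\B$, and $y(x)\in\mathcal Y$. The Jacobian $J(x)$ of $y(x)$ is continuous, and $J(0)w=(w,0,0)$. Thus $J(0)^TA_BJ(0)=I+B$.

A projection of a semialgebraic set has a semialgebraic section, and a semialgebraic map on $\R^m$ is $C^1$ on a dense open set \cite[Chapters 6 and 7]{vdD}. So we can choose $u(x)$ with $(y(x),u(x))\in\mathcal S$, and a dense open set $O\subseteq\R^m$ on which all matrices $M_j(x):=M_j(y(x),u(x))$ are $C^1$ and have locally constant rank.

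Fix $x_0\in O$, and let $r_j$ be the rank of $M_j(x_0)$. Near $x_0$ we can write
\[
M_j(x)=\sum_{i=1}^{r_j}l_{ji}(x)l_{ji}(x)^T
\]
with $C^1$ vectors $l_{ji}$. Indeed, if $Q$ indexes a nonsingular principal submatrix of $M_j(x_0)$ of order $r_j$, take the columns of $(M_j)_{\cdot Q}(M_j)_{QQ}^{-1/2}$.

Let $D_{ji}$ be the Jacobian of $l_{ji}$ at $x_0$, and put $E_{ji}=D_{ji}^T\ker M_j(x_0)$. A block with $M_j(x_0)$ zero or nonsingular contributes no nonzero subspace; this includes every block of order one. Any other block contributes at most $k$ subspaces, each of dimension at most $k$. So there are at most $kN$ nonzero subspaces $E_{ji}$, and they do not depend on $B$.

\medskip\noindent\textbf{Duality.} Fix $B\in\B$, and let $y_0=y(x_0)$. By the Cauchy--Schwarz inequality, the affine function $\phi(y)=2-2y_0^TA_By$ is nonnegative on $\mathcal Y$. It vanishes at $y_0$. We claim that there are $\Lambda_j\succeq0$ with
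\begin{equation}\label{cert}
\phi(y)=\sum_j\tr(\Lambda_jM_j(y,u)),\qquad\forall(y,u)\in\mathcal S.
\end{equation}
To see this, take a point $s$ in the relative interior of $\mathcal S$. If $M_j(s)v=0$, then the nonnegative affine function $v^TM_jv$ vanishes on all of $\mathcal S$. Hence $M_jv=0$ on the affine hull of $\mathcal S$. Restricting to this hull, and compressing each $M_j$ to the range of $M_j(s)$, gives a strictly feasible description of $\mathcal S$. Conic duality for $\min_{\mathcal S}\phi=0$ now gives \eqref{cert}.

\medskip\noindent\textbf{Expansion at $x_0$.} Evaluating \eqref{cert} at $(y_0,u(x_0))$ shows that the range of $\Lambda_j$ lies in $\ker M_j(x_0)$ and that $\Lambda_jl_{ji}(x_0)=0$. Also, $\phi(y(x))=(y(x)-y_0)^TA_B(y(x)-y_0)$. Therefore, for $x$ near $x_0$,
\[
(y(x)-y_0)^TA_B(y(x)-y_0)=\sum_{j,i}(l_{ji}(x)-l_{ji}(x_0))^T\Lambda_j(l_{ji}(x)-l_{ji}(x_0)).
\]
Substitute $x=x_0+\epsilon w$, divide by $\epsilon^2$, and let $\epsilon\to0$. As $w$ is arbitrary,
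\[
J(x_0)^TA_BJ(x_0)=\sum_{j,i}D_{ji}^T\Lambda_jD_{ji}.
\]
Each summand is PSD and has range in $E_{ji}$. So the matrices $J(x_0)^TA_BJ(x_0)$, $B\in\B$, have a $(k,kN)$-cover. We may take its members to have orthonormal columns.

Finally, let $x_0\to0$ within $O$, and pass to a subsequence along which these covers converge. For fixed $B$, the coefficients $P_j\in S_k^+$ stay bounded, since their traces sum to $\tr(J(x_0)^TA_BJ(x_0))$. Along a further subsequence they converge, and in the limit they represent $J(0)^TA_BJ(0)=I+B$. So the limiting matrices cover $I+\B$.\qed

\end{document}
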